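# Bounding the Cost of Making Global SLS-Resolution Effective on Ground Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, You and Yuan proposed to make Global SLS-resolution effective by loop cutting and tabling. We determine how close an effective procedure can come to the search space of Global SLS-resolution on ground programs. Consider a query that is true or false in the well-founded model. Let $N$ be the size of its generalized SLS-tree, as defined by those authors, truncated at positive and negative loops. We prove that in the worst case
$$N^{\frac12\log N-\log\log N\pm O(1)}$$
clause look-ups are necessary and sufficient to evaluate the query. The lower bound holds for the left-most computation rule, for programs with a total well-founded model, and for all randomized procedures with unlimited memory. The upper bound is attained by a stack-based procedure, for every computation rule. If repeated subgoals are counted once, as under tabling, the worst-case number of look-ups is $2^{\Theta(n)}$ for $n$ distinct subgoals. Under the randomized Strong Exponential Time Hypothesis, the constant $\frac12$ also cannot be lowered for function-free programs that are given in full. For procedures that must recognize undefined queries as well, no function of $N$ bounds the cost.

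## 1 Introduction

A procedural semantics for logic programs determines both the answer to a query and the part of the program that is searched to obtain it. For the well-founded semantics [18], the usual ideal on both counts is *Global SLS-resolution* [12, 13]. It is not effective, since its trees may have infinite branches and may recurse infinitely through negation. Practical methods, such as SLG-resolution [5] and SLT-resolution [16], rely on tabling instead.

Shen, You and Yuan [15] modify the ideal procedure directly. They define SLS-trees for an arbitrary computation rule, in such a way that a derivation stops at $\neg B$ whenever $B$ is true. They identify positive and negative loops by two ancestor relations, cut both kinds, and add tables with completion criteria. The result is *SLTNF-resolution*.

At a negative loop, SLTNF-resolution does not know the value of $B$. It replaces $\neg B$ by a placeholder $u^*$ and proceeds to the remaining subgoals. It may therefore search parts of the program that the SLS-tree never reaches. Could better loop handling, richer tables or earlier completion remove this excess?

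We answer this question for ground programs. Let $N$ be the size of the generalized SLS-tree of [15], truncated at its loops. A *probe* retrieves the clauses for one atom. Logarithms are to base 2, and for $N\ge2$ we put
$$Q(N)=N^{\frac12\log N-\log\log N}.$$
Our results are the following.

1. Every procedure needs $Q(N)/N^{O(1)}$ probes in the worst case. This holds for the left-most rule and total well-founded models, whatever the procedure stores or computes (Theorem 3.3).
2. For every computation rule, $Q(N)\,N^{O(1)}$ probes suffice for all queries that are not undefined (Theorem 3.6). The procedure uses a stack and no tables.
3. For such queries, the worst-case number of probes is $2^{\Theta(n)}$, where $n$ is the number of distinct atoms selected in the tree (Theorem 3.7).
4. Under the randomized Strong Exponential Time Hypothesis, the constant $\frac12$ cannot be lowered even for function-free programs that the procedure may read in full, with their length added to $N$ (Theorem 3.8).
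5. A procedure that is also correct on undefined queries admits no bound in terms of $N$ (Theorem 3.9).

Thus no enhancement of Global SLS-resolution stays within a polynomial of the tree it implements. This does not conflict with the polynomial data complexity of the well-founded semantics, because our hard ground programs are much larger than their SLS-trees.

Section 2 fixes the trees and the cost model. Section 3 proves the bounds. Section 4 discusses earlier work, and Section 5 lists some remaining questions.

## 2 Preliminaries and Cut SLS-Trees

A *ground program* is a possibly infinite set of ground clauses $A\leftarrow L_1,\dots,L_m$, with finitely many clauses for each head. A *query* is an atom. A *computation rule* $R$ is a function that selects a literal from each nonempty goal. When an atom is resolved with a clause, the body literals have as *ancestor subgoals* that atom and all of its ancestor subgoals.

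An *interpretation* maps atoms to $0$, $\frac12$ or $1$, meaning false, undefined or true. For a set $S$ of atoms, delete the clauses that contain some $\neg B$ with $B\in S$, and drop the remaining negative literals. Let $\Gamma(S)$ be the least model of this reduced program. Define
$$\Psi(I)(A)=\begin{cases}1&\text{if }A\in\Gamma(\{B: I(B)\ne0\}),\\ 0&\text{if }A\notin\Gamma(\{B: I(B)=1\}),\\ \frac12&\text{otherwise.}\end{cases}$$
Let $I_0$ be constantly $\frac12$ and let $I_{\alpha+1}=\Psi(I_\alpha)$. At a limit ordinal, collect the values $0$ and $1$ assigned earlier. These values never change once assigned, and the sequence reaches a fixpoint $W$, the *well-founded model* [12, 17]. The value $W(A)$ is the maximum, over the clauses for $A$, of the minimum value of a body literal. We call $A$ *defined* if $W(A)\neq\frac12$, and $W$ *total* if every atom is defined.

**Definition 2.1 (Open trees).** The *open tree* $U_A$ via $R$ has the goal $\leftarrow A$ at its root. Its nodes are expanded as follows.

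1. A node with the empty goal is a *success* leaf.
2. Suppose an atom $B$ is selected. If $B$ equals one of its ancestor subgoals, the node is a *loop* leaf. Otherwise it has one child for each clause for $B$, labeled by the resolvent. If there is no such clause, it is a *failure* leaf.
3. Suppose $\neg B$ is selected. The node is called a *$\neg B$-node*. It has one child, obtained by deleting the selected literal.

**Definition 2.2 (Cut SLS-trees).** The *cut SLS-tree* $T_A$ is obtained from $U_A$ by deleting everything below each $\neg B$-node with $W(B)=1$.

The *cut generalized SLS-tree* $GT_A$ is obtained from $T_A$ by recursively attaching a subsidiary copy of $T_B$ to every $\neg B$-node. No copy is attached if $B$ is the root atom of the current tree or of one of its ancestor trees. That case is a *negative loop*.

We write $N$ for the number of nodes of $GT_A$, and $n$ for the number of distinct atoms selected in it, positively or under negation.

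This is the generalized SLS-tree of [15], truncated at the two kinds of loops defined there. Indeed, Definition 2.3 of [15] fails, passes or skips $\neg B$ according as the subsidiary tree is successful, failed or undefined. By Theorem 2.1 of [15], these cases are $W(B)=1$, $W(B)=0$ and $W(B)=\frac12$. Our only change is to record a skip as a step that deletes the literal, and no skip occurs when $W$ is total.

**Example 2.1.** Consider the program
$$p\leftarrow\neg q.\qquad q\leftarrow\neg p,\,c_1.\qquad c_i\leftarrow c_{i+1}\ \ (1\le i\le m).\qquad c_{m+1}.$$
Here $p$ is undefined. Now delete the clause for any one $c_j$ with $j\le m$. Then $W$ is total, $c_1$ and $q$ are false, and $p$ is true. Under the left-most rule, $T_p$ has three nodes. The tree $T_q$ has two, because it stops at $\neg p$. So $N=5$ for every $m$ and $j$. SLTNF-resolution replaces $\neg p$ by $u^*$ and follows the chain to $c_j$.

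**Definition 2.3 (Procedures).** A *procedure* receives a query and accesses the program by *probes*. A probe names any atom and returns all clauses with that head. The procedure may toss coins, and may compute and store anything between probes. It *evaluates* $A$ if it outputs $W(A)$ with probability at least $2/3$. Its number of probes on an input is the maximum over its coin tosses.

This model covers any choice of tables, loop checks, completion criteria and scheduling. The procedure need not follow $R$, which serves only to define $N$ and $n$.

Let $x$ be a node of an open tree and $I$ an interpretation. The *weight* of a path is the minimum of $1-I(B)$ over its $\neg B$-nodes, or $1$ if it has none. Let $v_I(x)$ be the maximum weight of a path from $x$ down to a success leaf, or $0$ if there is no such path.

**Lemma 2.1.** *If $x$ is the root of $U_A$, then $v_I(x)=\Psi(I)(A)$.*

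**Proof:** It suffices to show that $A\in\Gamma(S)$ if and only if some successful branch of $U_A$ selects no $\neg B$ with $B\in S$. Such a branch gives an SLD-refutation in the reduced program, which proves one direction.

Conversely, rank the atoms of $\Gamma(S)$ by the step at which they enter the least model. For each of them choose a clause that survives the reduction and whose positive body atoms have smaller rank. Follow the branch of $U_A$ that uses these clauses. Ranks decrease from ancestor to descendant, so the branch meets no loop leaf. The chosen clauses unfold into a finite proof tree for $A$, and every step consumes one literal of that tree. Hence the branch ends in success. $\Box$

## 3 The Cost of Effective SLS-Resolution

Our lower bounds on probes use the standard argument for unordered search.

**Lemma 3.1.** *Let $C_1,\dots,C_M$ be distinct atoms, and let $P_i$ differ from $P$ only in the clauses for $C_i$. Suppose that, for a fixed query, a procedure makes at most $q$ probes on each $P_i$. Then for every outcome of its coin tosses, its runs on $P$ and $P_i$ coincide for all but at most $q$ values of $i$.*

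**Proof:** Take the first $q$ probes of the run on $P$, or all of them if there are fewer. If $C_i$ is not among them, the run on $P_i$ makes the same probes and receives the same replies. It cannot make a $(q+1)$st probe, so the two runs coincide. $\Box$

We need programs in which the SLS-tree leads directly to one missing fact, although the other clauses do not reveal its position.

**Definition 3.1 (Search programs).** Let $Z$ be a finite, nonempty, prefix-free set of nonempty binary strings. A string is *inner* if it is a proper prefix of a member of $Z$. It is *terminal* if it extends an inner string by one bit and is not itself inner. For each inner $w$, the program $P^Z$ has the clauses
$$\begin{aligned}
\mathit{none}_w&\leftarrow\neg\mathit{left}_w,\ \mathit{none}_{w1}.\\
\mathit{left}_w&\leftarrow\neg\mathit{right}_w,\ \neg\mathit{none}_{w0}.\\
\mathit{right}_w&\leftarrow\neg\mathit{left}_w,\ \neg\mathit{none}_{w1}.
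\end{aligned}$$
For each terminal $w$ it has the fact $\mathit{none}_w$. For $z\in Z$, the program $P^Z_z$ is $P^Z$ without the fact $\mathit{none}_z$.

We write $w\preceq z$ if $w$ is a prefix of $z$, possibly $z$ itself, and $\varepsilon$ for the empty string.

**Lemma 3.2.** *The programs $P^Z$ and $P^Z_z$ have total well-founded models. In $P^Z$, every $\mathit{none}_w$ is true. In $P^Z_z$ the following hold.*

1. *The atom $\mathit{none}_w$ is false iff $w\preceq z$. The atom $\mathit{left}_w$ is true iff $w0\preceq z$, and $\mathit{right}_w$ is true iff $w1\preceq z$.*
2. *For $w\preceq z$, let $S(w)$ be the size of $GT_{\mathit{none}_w}$ via the left-most rule. Then $S(z)=1$ and*
$$S(w)=\begin{cases}8+S(w0)&\text{if }w0\preceq z,\\ 8+2S(w1)&\text{if }w1\preceq z.\end{cases}$$
3. *For the query $\mathit{left}_\varepsilon$ and the left-most rule, $n=3|z|$ and $N=6+S(b)$, where $b$ is the first bit of $z$.*

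**Proof:** We determine $W$ by induction from the terminal strings towards $\varepsilon$. Let $w$ be inner. At most one fact is missing, so by induction $\mathit{none}_{w0}$ and $\mathit{none}_{w1}$ are both defined and at least one is true.

If $\mathit{none}_{w0}$ is true, then $\mathit{left}_w$ is false, and so $\mathit{right}_w$ has the value of $\neg\mathit{none}_{w1}$. The other case is symmetric. In both cases
$$W(\mathit{left}_w)=1-W(\mathit{none}_{w0}),\qquad W(\mathit{right}_w)=1-W(\mathit{none}_{w1}).$$
Hence $\mathit{none}_w$ has the value of the conjunction of $\mathit{none}_{w0}$ and $\mathit{none}_{w1}$. This proves all claims about $W$.

Suppose $w0\preceq z$. The tree for $\mathit{left}_w$ is a successful branch with four nodes, and it has subsidiary trees for $\mathit{right}_w$ and $\mathit{none}_{w0}$. The tree for $\mathit{right}_w$ has two nodes. It stops at $\neg\mathit{left}_w$, which is a negative loop.

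Suppose $w1\preceq z$. The tree for $\mathit{left}_w$ has two nodes and stops at $\neg\mathit{right}_w$. Its subsidiary tree is a successful branch with four nodes. That branch passes the negative loop $\neg\mathit{left}_w$ and has a subsidiary tree for $\mathit{none}_{w1}$.

Below a goal $\leftarrow\mathit{none}_{wb}$, all selected atoms have subscripts that extend $wb$, and $\mathit{none}_{wb}$ is not selected again. They form no loop with anything above that goal. So each occurrence of the goal accounts for exactly $S(wb)$ nodes, and $GT_{\mathit{left}_w}$ has $6+S(wb)$ nodes when $wb\preceq z$.

The tree for $\mathit{none}_w$ adds two nodes to this. If $b=0$, it stops at $\neg\mathit{left}_w$. If $b=1$, it continues with a second occurrence of $\leftarrow\mathit{none}_{w1}$. This gives the recurrence.

Finally, the query $\mathit{left}_\varepsilon$ selects $\mathit{left}_w$ and $\mathit{right}_w$ for the proper prefixes $w$ of $z$, and $\mathit{none}_w$ for its nonempty prefixes. $\Box$

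A zero in $z$ thus adds a constant to the size of the tree, while a one doubles the part that follows. To obtain many strings with small trees, we allow long runs of zeros early and shorter runs later. For $r\ge1$ let
$$Y_r=\{\,0^{a_0}1\,0^{a_1}1\cdots0^{a_{r-1}}1\ :\ 0\le a_j<2^{r-j}\,\}.$$
This set is prefix-free and has $2^{r(r+1)/2}$ members. If $z=wy$ with $y\in Y_r$, the recurrence gives
$$S(w)=2^r+8\sum_{j=0}^{r-1}2^j(a_j+1)\le(8r+1)2^r.\tag{1}$$

**Theorem 3.3.** *For every sufficiently large $N$ there are a query and a family of finite ground programs with the following properties.*

1. *Each program has a total well-founded model, at most one clause for each head, and at most two literals in each body.*
2. *In each program, the cut generalized SLS-tree for the query via the left-most rule has at most $N$ nodes.*
3. *Every procedure that evaluates the query on all programs of the family makes at least $Q(N)/N^{O(1)}$ probes on one of them.*

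**Proof:** Let $r$ be the largest integer with $12r2^r\le N$, and let $Z=\{by: b\in\{0,1\},\ y\in Y_r\}$. Take the query $\mathit{left}_\varepsilon$ and the programs $P^Z_z$ for $z\in Z$. The first property follows from Definition 3.1 and Lemma 3.2. By (1), each tree has at most $6+(8r+1)2^r\le12r2^r$ nodes, which gives the second.

The query is true exactly when $z$ begins with $0$, that is, for half of the programs. Suppose a procedure evaluates it with at most $q$ probes. Fix the coin tosses. By Lemma 3.1 with $P=P^Z$, the runs on all but at most $q$ programs are identical. The procedure is therefore correct on at most $|Z|/2+q$ programs. Averaging over the coin tosses gives $\frac23\le\frac12+q/|Z|$, so
$$q\ge|Z|/6\ge2^{r^2/2}/3.$$
Put $L=\log N$. Since $12(r+1)2^{r+1}>N$ and $r+1\le L$, we have $r>L-\log L-\log24$. Hence $r^2/2\ge L^2/2-L\log L-O(L)$. Since $\log Q(N)=L^2/2-L\log L$, the bound follows. $\Box$

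We next show that this bound is attained. Guessing the truth value at every negative loop would take exponential time. Our procedure makes one guess for a whole path of large subtrees, and guesses afresh only after halving a size budget. It works on a formula built from the open trees.

**Definition 3.2 (The formula of a query).** The possibly infinite formula $F_A$ has constants and *references* as leaves, negations and *binders* as unary nodes, and $\wedge$ and $\vee$ as binary *gates*. Its root is a binder for $A$. The child of a binder for $B$ is the translation of the root of $U_B$. The translation $[x]$ of a node $x$ of an open tree is defined as follows.

1. A success leaf becomes $1$. A failure leaf or loop leaf becomes $0$.
2. A node with a selected atom and children $y_1,\dots,y_m$ becomes $[y_1]\vee(\cdots\vee([y_m]\vee0))$.
3. A $\neg B$-node with child $y$ becomes $(\neg\beta)\wedge[y]$. Here $\beta$ is a reference to $B$ if there is a binder for $B$ above this position. Otherwise $\beta$ is a new binder for $B$.

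The formula can be generated on demand, with at most one probe for each node. The *controlling value* of a gate is $0$ for $\wedge$ and $1$ for $\vee$.

We extend $v_I$ to $F_A$. A node $[x]$ has the value $v_I(x)$. A reference to $B$, or a binder for $B$, has the value $I(B)$. The auxiliary constants, negations and disjunctions have their natural values. Every negation, conjunction and disjunction then satisfies the usual equation, given by $1-v$, $\min$ and $\max$ respectively. By Lemma 2.1,
$$v_I(y)=\Psi(I)(B)\quad\text{if $y$ is the child of a binder for }B.\tag{2}$$
In particular, a binder and its child have the same value under $W$.

The edge from an $\wedge$-gate to its right child is *blocked* if the left child has value $0$ under $W$. Let $s(x)$ be the number of nodes reachable from $x$ along unblocked edges, including $x$. The nodes reachable in this way from the root are *live*.

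The live nodes form the translation of $GT_A$. Charge the gate that introduces $[y_i]$ to $y_i$, and charge the top binder to the root. Each node of $GT_A$ is then charged at most four nodes of the formula, so
$$s(\text{root of }F_A)\le4N.\tag{3}$$

**Definition 3.3 (Evaluation under hypotheses).** A *hypothesis* $H$ at a node $x$ assigns $0$ or $1$ to each atom that has a binder strictly above $x$. For $b\in\{0,1\}$, the relation $H\vdash x\Rightarrow b$ is defined inductively.

1. A constant evaluates to itself, and a reference to $B$ evaluates to $H(B)$.
2. A negation evaluates to $1-b$ if its child evaluates to $b$.
3. A gate with controlling value $d$ evaluates to $d$ if one child does. It evaluates to $1-d$ if both children do.
4. A binder for $B$ with child $y$ evaluates to $b$ if $H[B:=c]\vdash y\Rightarrow b$ for some $c\in\{0,1\}$.

We say that $H$ *agrees* with $I$ if $I(B)\in\{H(B),\frac12\}$ for every $B$ in the domain of $H$.

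Rule 4 does not require $c=b$. The next lemma shows that a guess never has to be checked.

**Lemma 3.4.** *If $H\vdash x\Rightarrow b$ and $H$ agrees with $W$, then $v_W(x)\in\{b,\frac12\}$.*

**Proof:** We prove the statement with $I_\alpha$ in place of $W$, for all ordinals $\alpha$ at once, by induction on the derivation. Rules 1 and 2 are immediate. For rule 3, a gate has value $1-d$ only if both children do, and it has value $d$ only if some child does.

For rule 4, suppose to the contrary that $I_\alpha(B)=1-b$. Then there is $\eta<\alpha$ with $I_\eta(B)=\frac12$ and $I_{\eta+1}(B)=1-b$. Values persist, so $H$ agrees with $I_\eta$. Since $I_\eta(B)=\frac12$, so does $H[B:=c]$, for either $c$. The induction hypothesis gives $v_{I_\eta}(y)\neq1-b$. But (2) gives $v_{I_\eta}(y)=I_{\eta+1}(B)=1-b$, a contradiction. $\Box$

**Definition 3.4 (Budgeted evaluation).** To evaluate $A$, call $\mathrm{EVAL}(\text{root of }F_A,\emptyset,k)$ for $k=1,2,4,\dots$, and output the first result other than `fail`. In the functions below, $c$ is a guess at the value of $x$, and $k$ is a guess at an upper bound on $s(x)$. We take $1-\texttt{fail}$ to be `fail`.

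```
function EVAL(x, H, k)
{
   a = TRY(x, 0, H, k);
   if a != fail then return a else return TRY(x, 1, H, k);
}

function TRY(x, c, H, k)
{
   if k = 0 then return fail;
   if x is a constant then return that constant;
   if x is a reference to B then return H(B);
   if x is a binder for B with child y then
      return TRY(y, c, H[B:=c], k-1);
   if x is a negation with child y then
      return 1 - TRY(y, 1-c, H, k-1);

   // x is a gate with left child y, right child z, controlling value d
   h = floor((k-1)/2);
   a = EVAL(y, H, h);   b = EVAL(z, H, h);              // short calls
   if a != d and b != d then {
      if a = fail then a = TRY(y, c, H, k-1);           // long call
      else if b = fail then b = TRY(z, c, H, k-1);      // long call
   }
   if a = d or b = d then return d;
   if a = 1-d and b = 1-d then return 1-d;
   return fail;
}
```

Whenever either function returns a bit $b$, we have $H\vdash x\Rightarrow b$. So Lemma 3.4 applies to all results. We must show that the single long call is made on the appropriate child and with the appropriate guess. The second part of the next lemma handles undefined subgoals, for which neither guess is correct.

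**Lemma 3.5.** *Let $s(x)\le k$, and let $H,H_0,H_1$ be hypotheses at $x$ that agree with $W$.*

1. *If $v_W(x)=c\in\{0,1\}$, then $\mathrm{TRY}(x,c,H,k)$ does not fail.*
2. *At least one of $\mathrm{TRY}(x,0,H_0,k)$ and $\mathrm{TRY}(x,1,H_1,k)$ does not fail.*

*In particular, $\mathrm{EVAL}(x,H,k)$ does not fail.*

**Proof:** We prove both parts by induction on $k$, writing $v$ for $v_W$. Note that $k\ge s(x)\ge1$. Part 2 follows from part 1 unless $v(x)=\frac12$, so in proving part 2 we assume $v(x)=\frac12$.

A call at a leaf does not fail. At a negation, both parts follow from the induction hypothesis for the child, with the guesses exchanged.

Let $x$ be a binder for $B$. In part 1, $W(B)=c$, so $H[B:=c]$ agrees with $W$ and the child has value $c$. In part 2, $W(B)=\frac12$, so both $H_0[B:=0]$ and $H_1[B:=1]$ agree with $W$. In either case the induction hypothesis applies to the child.

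Let $x$ be a gate, with $y,z,d,h$ as in the code. Always $s(y)\le k-1$. If $v(y)\ne d$, the edge to $z$ is not blocked, and therefore
$$s(y)+s(z)\le k-1\quad\text{and}\quad\min(s(y),s(z))\le h.\tag{4}$$
By induction, a short call does not fail on a child of size at most $h$. Also, the gate returns a bit whenever both children receive bits.

*Part 1.* We may assume that the short calls do not settle the gate. Then neither returns $d$, and at least one fails. There are three cases.

- The short call on $y$ returns $1-d$. By Lemma 3.4, $v(y)\ne d$, so (4) holds. Since $v(x)=c$ is a bit, it also follows that $v(z)=c$. The long call is made on $z$, and it returns a bit by induction.
- The short call on $y$ fails, and $v(y)=d$. Then $c=d$. The long call is made on $y$. It returns a bit by induction, and that bit is $d$ by Lemma 3.4.
- The short call on $y$ fails, and $v(y)\ne d$. Then $s(y)>h$, so $s(z)\le h$ by (4). The short call on $z$ therefore returns $1-d$, and Lemma 3.4 gives $v(z)\neq d$. Neither child has value $d$, so $c=1-d$ and $v(y)=c$. The long call is made on $y$, and it returns a bit by induction.

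In every case the gate returns a bit.

*Part 2.* Since $v(x)=\frac12$, we have $v(y)\neq d$, so (4) holds. Choose a child of size at most $h$, and call the other child $x'$. The chosen child receives a bit under both $H_0$ and $H_1$. Suppose both calls at $x$ fail. Then in both of them the short call on $x'$ fails, and the long call is made on $x'$ and fails too. These long calls are $\mathrm{TRY}(x',0,H_0,k-1)$ and $\mathrm{TRY}(x',1,H_1,k-1)$. Since $s(x')\le k-1$, this contradicts the induction hypothesis. $\Box$

**Theorem 3.6.** *Let $P$ be a ground program, $R$ a computation rule, and $A$ a defined query whose cut generalized SLS-tree has at most $N$ nodes, where $2\le N<\infty$. Budgeted evaluation outputs $W(A)$ after at most $Q(N)\,N^{O(1)}$ calls and probes, with recursion depth $O(N)$. It is deterministic and is not given $N$.*

**Proof:** By (3) and Lemma 3.5, the procedure stops with a budget smaller than $8N$. By Lemma 3.4, its output is $W(A)$. Budgets strictly decrease along nested calls of TRY, which bounds the depth.

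Let $t(k)$ be the largest number of calls of TRY generated by one such call with budget at most $k$, including that call. Then $t(0)=1$ and
$$t(k)\le1+t(k-1)+4\,t(\lfloor(k-1)/2\rfloor).$$
Consider
$$\Phi(x)=\sum_{j\ge0}\frac{(5x)^j}{j!\;2^{j(j-1)/2}}.$$
This function satisfies $\Phi(0)=1$ and $\Phi'(x)=5\Phi(x/2)$, and it is increasing and convex for $x\ge0$. Hence
$$\Phi(k)\ge\Phi(k-1)+5\,\Phi((k-1)/2),$$
and $t(k)\le\Phi(k)$ follows by induction.

Put $L=\log N$ and $u=\log(40N/L)+\frac12=L-\log L+O(1)$. Then
$$\Phi(8N)=\sum_{j\ge0}\frac{L^j}{j!}\,2^{ju-j^2/2}\le e^L\,2^{u^2/2}=2^{L^2/2-L\log L+O(L)}.$$
This is $Q(N)\,N^{O(1)}$. There are $O(\log N)$ top-level calls, and each call of TRY needs at most one probe of its own. $\Box$

A stack frame holds only a goal with its ancestor subgoals, a list of clauses, a hypothesis and a few counters. If $R$ runs in polynomial time, the work for one call and the total space are therefore polynomial in $N$, the length of the query, and the length of the longest reply to a probe.

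We now turn to tabling, whose aim is to expand each distinct subgoal only once. In a search program, expanding each selected atom once would take $O(n)$ steps. No procedure comes close to this.

**Theorem 3.7.** *For every ground program and computation rule, a defined query whose cut generalized SLS-tree selects $n<\infty$ distinct atoms can be evaluated with at most $n2^{n+1}$ probes.*

*Conversely, for $n\ge3$, at least $2^{\lfloor n/3\rfloor}/6$ probes are necessary in the worst case over queries that select at most $n$ atoms. This holds for the left-most rule and for programs with property 1 of Theorem 3.3.*

**Proof:** For the lower bound, take $Z=\{0,1\}^{\lfloor n/3\rfloor}$ and the query $\mathit{left}_\varepsilon$. By Lemma 3.2, at most $n$ atoms are selected in each $P^Z_z$. The argument of Theorem 3.3 shows that $|Z|/6$ probes are necessary.

For the upper bound, try $m=1,2,\dots$, and for each $m$ try all strings of $m$ bits. In one attempt, generate $F_A$ breadth-first, and assign the bits to atoms in the order in which they are first selected. Omit the right child of the gate for a $\neg B$-node if $B$ has bit $1$. Abandon the attempt if an $(m+1)$st atom is selected. Remembering replies, an attempt makes at most $m$ probes.

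Every attempt terminates. With at most $m$ selected atoms, chains of ancestor subgoals and chains of binders have length at most $m$. So each branch is finite, and König's lemma applies. If $\emptyset\vdash\text{root}\Rightarrow b$ can be derived within the generated part, output $b$. By Lemma 3.4, any output is correct.

When $m=n$, some string assigns $1$ to exactly the true atoms selected, and that attempt generates exactly the live nodes. Use the assigned bits as the guesses in rule 4. The resulting hypotheses agree with $W$. By induction from the leaves, every live node evaluates to a bit. The only case to check is an $\wedge$-gate whose right edge is blocked, and there the left child evaluates to $0$ by Lemma 3.4. The total number of probes is at most $\sum_{m\le n}m2^m\le n2^{n+1}$. $\Box$

The lower bounds so far depend on the program being too large to read. The search programs also have short first-order descriptions, which give a conditional lower bound on running time.

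Let $\delta_\kappa$ be the infimum of all $\delta$ such that $\kappa$-SAT on $\nu$ variables has a randomized algorithm with running time $O(2^{\delta\nu})$. Let $\delta_\infty=\lim_\kappa\delta_\kappa$. The *randomized Strong Exponential Time Hypothesis* states that $\delta_\infty=1$. Define $\sigma_\kappa$ like $\delta_\kappa$, for formulas promised to have at most one satisfying assignment. Calabro, Impagliazzo, Kabanets and Paturi [3] proved that $\lim_\kappa\sigma_\kappa=\delta_\infty$.

**Theorem 3.8.** *Consider ground queries to function-free programs that have a total well-founded model and in which every body variable occurs in the head. Let $m$ be the length of the input plus $N$, where $N$ is taken for the ground instantiation and the left-most rule.*

*These queries can be evaluated in time $m^{\frac12\log m+O(1)}$. If a randomized algorithm evaluates them in time $O(m^{\gamma\log m})$ for a constant $\gamma>0$, then $\gamma\ge\delta_\infty/2$.*

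**Proof:** A probe can be answered in polynomial time by matching clause heads. So the upper bound follows from Theorem 3.6 and the remark after it.

For the lower bound, fix $\kappa$, and let $\varphi$ be a $\kappa$-CNF formula with $\nu$ variables and at most one satisfying assignment. Delete repeated and tautological clauses. Let $r$ be least with $r(r+1)/2\ge\nu$. Add variables, fixed by unit clauses, until there are exactly $r(r+1)/2$. Divide the variables into blocks of $r,r-1,\dots,1$ bits. Reading block $j$ as the number $a_j$ identifies assignments with members of $Y_r$.

We describe the search program for $Z=Y_r$ over the constants $0$ and $1$. For $w=0^{a_0}1\cdots0^{a_{j-1}}1\,0^a$, represent $\mathit{none}_w$ by $\mathit{none}_{j,a}(\bar x)$, where $\bar x$ lists the bits of $a_0,\dots,a_{j-1}$. Treat $\mathit{left}_w$ and $\mathit{right}_w$ likewise. For $0\le j<r$ and $0\le a<2^{r-j}$, let $\bar a$ list the $r-j$ bits of $a$, and include the clauses
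$$\begin{aligned}
\mathit{none}_{j,a}(\bar X)&\leftarrow\neg\mathit{left}_{j,a}(\bar X),\ \mathit{none}_{j+1,0}(\bar X,\bar a).\\
\mathit{left}_{j,a}(\bar X)&\leftarrow\neg\mathit{right}_{j,a}(\bar X),\ \neg\mathit{none}_{j,a+1}(\bar X).\\
\mathit{right}_{j,a}(\bar X)&\leftarrow\neg\mathit{left}_{j,a}(\bar X),\ \neg\mathit{none}_{j+1,0}(\bar X,\bar a).
\end{aligned}$$
For each $j<r$, include the fact $\mathit{none}_{j,2^{r-j}}(\bar X)$. For each clause of $\varphi$, include one fact for $\mathit{none}_{r,0}$. In this fact, the positions of the variables of the clause carry the values that falsify it, and the other positions carry distinct variables.

The program has length $2^rr^{O(1)}$ and can be written down in that time. Its ground instantiation is $P^Z$ if $\varphi$ is unsatisfiable, and $P^Z_z$ if $z$ is the satisfying assignment. By Lemma 3.2, the well-founded model is total in both cases, and $\mathit{none}_\varepsilon$ is false exactly when $\varphi$ is satisfiable.

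In the satisfiable case, (1) gives $m\le2^{r+O(\log r)}$. The assumed algorithm then answers "false", with probability at least $2/3$, within
$$2^{\gamma r^2+O(r\log r)}=2^{2\gamma\nu+o(\nu)}$$
steps. Run it for this many steps, and accept exactly if it answers "false". An unsatisfiable formula is accepted with probability at most $1/3$. Hence $\sigma_\kappa\le2\gamma$ for every $\kappa$, and so $\delta_\infty\le2\gamma$. $\Box$

It remains to explain why Theorem 3.6 is restricted to defined queries. On an undefined query, budgeted evaluation may output either bit. Some such concession is unavoidable.

One might suspect that this is so only because Definition 2.2 lets a derivation stop at $\neg B$ before the truth of $B$ has been established. We therefore also consider a variant in the spirit of Przymusinski's strata [12]. In it, a tree is pruned below a $\neg B$-node only if $B$ becomes true at an earlier stage $I_\alpha$ than the one at which the root atom of that tree becomes defined. An undefined root counts as later than every stage. Let $N'$ be the size of the resulting generalized tree.

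**Theorem 3.9.** *Suppose a procedure evaluates all queries to all finite ground programs, including undefined queries. Then the following hold for the left-most rule.*

1. *For every $m\ge1$, it makes at least $m/3$ probes on some true query with $N=5$.*
2. *For every $d\ge1$, it makes at least $2^d/3$ probes on some true query with $N'\le11d+2$.*

**Proof:** In the setting of Lemma 3.1, suppose the query is true in every $P_i$ and not true in $P$. Averaging over $i$ shows that the procedure answers "true" on $P$ with probability at least $\frac23-q/M$. This probability is at most $\frac13$, so $q\ge M/3$. Example 2.1 now gives part 1.

For part 2, let $P$ consist of the clauses
$$t_w\leftarrow\neg g_{wb}.\qquad g_{wb}\leftarrow\neg t_w,\ \neg t_{wb}.$$
for all binary strings $w$ with $|w|<d$ and all bits $b$. For $z\in\{0,1\}^d$, let $P_z$ be $P$ with the fact $t_z$ added. The query is $t_\varepsilon$.

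If $t_{wb}$ is true, then $g_{wb}$ is false and $t_w$ is true. Conversely, consider the first stage at which $t_w$ is true, where $|w|<d$. Some $g_{wb}$ was false earlier, and this requires that $t_{wb}$ was true. So no $t_w$ is true in $P$, and $t_w$ is true in $P_z$ exactly when $w\preceq z$.

Now consider $P_z$ and a proper prefix $w$ of $z$. The tree for $t_w$ has at most five nodes. In both of its subsidiary trees, $\neg t_w$ is a negative loop. If $wb\not\preceq z$, then $g_{wb}$ becomes false only after $t_w$ becomes true, so its tree is pruned after two nodes. If $wb\preceq z$, the tree for $g_{wb}$ has at most four nodes, and its only subsidiary tree is the one for $t_{wb}$. The tree for $t_z$ has two nodes. Hence $N'\le11d+2$, and the first paragraph applies with $M=2^d$. $\Box$

## 4 Related Work

Earlier work bears on our results from two directions: top-down evaluation of the well-founded semantics, and the complexity of searching for small trees.

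Ross [13] discusses why Global SLS-resolution is not effective. The known bounds for SLG-resolution [5] and SLT-resolution [16] are stated in terms of the program and the number of possible subgoals. The closest work that we know is by Sagonas, Swift and Warren [14]. They study when a fixed-order computation rule suffices, and introduce the left-to-right dynamically stratified programs for this purpose. We ask what it costs to match the fixed-order SLS-tree on arbitrary ground programs. We know of no earlier superpolynomial lower bound, or quasi-polynomial upper bound, in terms of the size of that tree.

The trees and the two ancestor relations are those of Shen, You and Yuan [15]. Treating a repeated negative call as undefined goes back at least to Chen and Warren [4]. Lemma 3.4 is a precise form, for ground programs, of the observation that opens the correctness proof in [15]: a defined value does not depend on the value supplied at a negative loop. Closing loops with assumed values of ancestors is familiar from goal-directed answer set programming [10].

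None of our proofs uses the correctness of SLTNF-resolution. This matters because its loop cutting, as defined in [15], is unsound on some non-ground programs. Consider
$$\begin{gathered}
t\leftarrow\neg q.\qquad q\leftarrow p(X),b(X).\qquad p(Y)\leftarrow p(X),e(X,Y).\\
p(1)\leftarrow\neg s.\qquad s\leftarrow\neg s.\qquad e(1,2).\qquad b(2).
\end{gathered}$$
The atoms $s$, $p(1)$, $p(2)$, $q$ and $t$ are undefined. Under the left-most rule, the SLTNF-tree for $q$ has two branches. One ends at a loop leaf, and the other fails at $\leftarrow b(1),u^*$. No sub-derivation for $p(X)$ succeeds. So case 3(d)iii of Definition 3.1 in [15] lets $\neg q$ succeed, and $t$ is reported true. For ground programs, Lemma 2.1 rules out this loss of undefined answers.

Several of our tools come from the second direction. Trying both children with a reduced budget, and then one child with the full budget, is the idea behind the decision-tree algorithm of Ehrenfeucht and Haussler [8]. It also underlies the search for tree-like resolution proofs by Beame and Pitassi [2] and the parity-game algorithm of Parys [11]. What we add to it is the treatment of unchecked hypotheses and undefined subgoals in Lemmas 3.4 and 3.5. The counting behind $Y_r$ resembles lower bounds for universal trees [6], and the series $\Phi$ is of the kind used by Mahler [9] for binary partitions.

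The contrast between Theorems 3.6 and 3.7 has a parallel in proof complexity. Tree-like resolution can be automated in quasi-polynomial time [2], and under the Exponential Time Hypothesis not much faster [7]. Automating general resolution is NP-hard [1]. Those results compare an algorithm with the smallest of many proofs. Here the tree is fixed by the program and the computation rule, and the lower bounds on probes are unconditional.

## 5 Conclusions and Further Work

For defined queries to ground programs, the worst-case number of probes needed to implement the SLS-trees of [15] is $N^{\frac12\log N-\log\log N}$, up to a polynomial factor. A stack suffices to attain this bound, and no use of tables improves it by more than a polynomial factor. In terms of the number of distinct subgoals, the cost is exponential.

Three questions remain. The base of the exponential in Theorem 3.7 lies between $2^{1/3}$ and $2$, and we have not determined it. Our upper bounds do not cover loops between non-ground variant subgoals, where cutting a loop loses answers. Finally, our lower bounds do not address Ross's preferential rule, which selects negative subgoals in parallel and so can produce much larger trees.
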